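\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}[thm]{Problem}
\newenvironment{pf}{\par\noindent\textit{Proof: }}{\hfill$\square$\par\medskip}
\newcommand{\pl}{\underline p}
\newcommand{\pu}{\overline p}
\newcommand{\rl}{\rho_{\mathrm{lin}}}
\newcommand{\rn}{\rho_{\mathrm{nl}}}
\newcommand{\Jf}{J_{\mathrm{fr}}}
\newcommand{\Js}{J_{\mathrm{st}}}

\begin{document}
\title{The Exact Worst-Case Price of Local Frequency Control\\ in Lossless Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
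A storage controller can be designed by disconnecting its bus from the network and solving a linear quadratic problem for that bus alone. This paper determines the largest factor by which this isolated design can exceed the centralized optimal cost. The setting is a lossless swing network with constant voltage magnitudes, storage at every bus, and a quadratic cost on frequencies and inputs. The worst case is taken over network size, topology, line strengths, inertias and initial states. For the linearized model the factor is an explicit function of three bounds on the bus data. For the nonlinear model, started in the domain of attraction and required to return to its synchronous state, it is the ratio of the largest to the smallest local price of energy. No controller with a fixed communication range and a fixed gain bound has a better worst case, even if it is nonlinear, dynamic and designed from the full model. For the linearized model with voltage dynamics and with weights on angles and voltages, stability and a network-independent factor are also proved. That result assumes a positive semidefinite Hessian and angles measured against the synchronous trajectory, and its factor is not claimed to be sharp.
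\end{abstract}
\begin{quote}
power network; distributed control; linear quadratic regulator; performance limits.
\end{quote}

\section{Introduction}\label{sec:introduction}
A distribution network with many renewable sources may contain thousands of energy storage systems (ESS) that take part in frequency regulation. A centralized linear quadratic regulator (LQR) for these units needs the entire model and the entire state. Wu, van Schuppen and Lin \cite{Wu} propose a multilevel architecture in which every bus instead applies the LQR of its own isolated model. They bound the resulting loss of performance under the hypothesis that the combined closed loop is Hurwitz. Their bound involves the centralized gain and a Lyapunov equation of the full network. It therefore leaves open whether the loss stays bounded as the network grows, and whether a more elaborate distributed design would have a better guarantee.

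Suboptimality estimates for isolated designs are classical \cite{Siljak}, and they usually depend on the strength of the interconnections. Exact competitive ratios for design with limited model information were found in \cite{Langbort,Farokhi}. They concern fully actuated discrete-time plants whose controllers measure the neighboring states and can cancel the coupling. For a given power system, decentralized gains can be optimized numerically \cite{WuDorfler} and the optimality gap can be certified by computation \cite{Chertkov}. Such computations have to be repeated for each network.

In special cases nothing is lost. Damping feedback of a passive system is optimal for a suitably matched cost \cite{Sepulchre}. Pates \cite{Pates} solves optimal control problems for passive reciprocal networks in closed form, and \cite{McCurdy} gives further conditions under which the LQR is completely decentralized. These results require the weights to match the plant. They do not quantify the loss when, for instance, storage is cheaper at one level than at another.

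Another line of work approaches the optimum by enlarging the communication range. Shin et al.\ \cite{Shin} prove that the loss decays exponentially in the range, and Zhou and Matias \cite{Zhou} extend this to controllers with memory. Both assume uniformly bounded couplings, uniform stabilizability and detectability, and subexponential growth of the graph. These hypotheses exclude families of regular trees, as well as families in which the lines become stiff relative to the inertias.

This paper computes the worst case with no restriction on size, topology or line strength. Each bus has two numbers $0<p_i\le\sigma_i$, defined in \eqref{prices}, which depend only on its damping and its weights. Suppose that $\pl\le p_i\le\pu$ and $\sigma_i\ge\sigma\ge\pl$, and put
\begin{equation}\label{rho}
\rl=1+\left(\frac{\pu-\pl}{\sqrt{\pl(\pu+\sigma)}+\sqrt{\pu(\pl+\sigma)}}\right)^{2},\qquad \rn=\frac{\pu}{\pl}.
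\end{equation}
The contributions are the following. The first two concern lossless networks with constant voltage magnitudes and a cost on frequencies and inputs.
\begin{enumerate}
\item The isolated design costs at most $\rl$ times the centralized optimum in the linearized model. In the nonlinear model it costs at most $\rn$ times the optimum throughout its domain of attraction (Theorem \ref{thm:upper}).
\item Both factors are optimal among all controllers of bounded range and gain. For each range and gain bound there is a radial network on which every such controller loses almost the full factor (Theorem \ref{thm:lower}). This is the main result.
\item For the linearized angle, frequency and voltage model of \cite{Wu}, with a positive semidefinite Hessian and angles measured against the synchronous trajectory, the isolated design is always stabilizing and loses a factor that depends only on bus data (Theorem \ref{thm:voltage}).
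\end{enumerate}

Section \ref{sec:problem} states the problem, and Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:feeders} constructs radial networks on which local controllers are informed too late. Section \ref{sec:lower} uses them to prove the matching lower bounds. Section \ref{sec:voltage} treats voltage dynamics, and Section \ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected graph with line strengths $b_{ij}>0$. Fix a synchronous state with $|\theta^*_{ij}|<\pi/2$ on every line. The network is called \emph{unloaded} if all $\theta_{ij}^*=0$. The variables $\theta_i,\omega_i\in\mathbb R$ are deviations from the synchronous trajectory, and $\theta_{ij}=\theta_i-\theta_j$. For signals, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$.

\begin{defn}{\em Combined power system and its cost.}
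With $m_i>0$, $d_i\ge0$ and ESS inputs $u_i\in L^2_{\mathrm{loc}}$, the dynamics are
\begin{equation}\label{swing}
\dot\theta_i=\omega_i,\qquad m_i\dot\omega_i=-d_i\omega_i-\sum_{j:(i,j)\in\mathcal E}F_{ij}(\theta_{ij})+u_i .
\end{equation}
In the nonlinear model $F_{ij}(\delta)=b_{ij}[\sin(\theta_{ij}^*+\delta)-\sin\theta^*_{ij}]$. In the linearized model $F_{ij}(\delta)=b_{ij}\cos(\theta_{ij}^*)\,\delta$. For weights $q_i,r_i>0$ and a given initial state, the cost is
\[
J(\bm u)=\sum_{i\in\mathcal V}\int_0^\infty\bigl(q_i\omega_i^2+r_iu_i^2\bigr)\,\mathrm dt .
\]
An input is admissible if all $\omega_i$ and $\theta_{ij}$ tend to zero. The centralized cost $J_c^*$ is the infimum of $J$ over admissible inputs.
\end{defn}

\begin{defn}{\em Isolated design and local prices.}
The isolated design applies to \eqref{swing} the LQR of $m_i\dot\omega_i=-d_i\omega_i+u_i$, which is
\begin{equation}\label{law}
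u_i=-k_i\omega_i,\qquad k_i=\sqrt{d_i^2+q_i/r_i}-d_i .
\end{equation}
Its cost is $J_d$. Its domain of attraction consists of the initial states from which it is admissible. Define
\begin{equation}\label{prices}
D_i=d_i+k_i,\qquad p_i=r_ik_i,\qquad \sigma_i=r_i(k_i+2d_i).
\end{equation}
For fixed $0<\pl\le\pu$ and $\sigma\ge\pl$, the class $\mathcal C$ consists of all networks with $\pl\le p_i\le\pu$ and $\sigma_i\ge\sigma$ at every bus.
\end{defn}
Aggregating $n$ equal buses replaces $(d,q,r)$ by $(nd,nq,r/n)$ and leaves both prices unchanged. Prices can thus be compared across the levels of a network. Every triple with $D_i>0$ and $\sigma_i\ge p_i>0$ occurs, for the data
\begin{equation}\label{inverse}
r_i=\frac{p_i+\sigma_i}{2D_i},\qquad d_i=\frac{\sigma_i-p_i}{2r_i},\qquad q_i=\frac{p_i\sigma_i}{r_i}.
\end{equation}

\begin{defn}{\em Local inputs.}\label{def:local}
Let $y_j(t)$ be the largest value taken during $[0,t]$ by $|\theta_j|$, by $|\omega_j|$, or by $|F_{jl}|$ on a line at bus $j$. Let $h$ be a nonnegative integer and $L,T\in(0,\infty)$. An input is $(h,L,T)$-local if, along the trajectory that it generates,
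\begin{equation}\label{local}
\int_0^tu_i^2\,\mathrm dt'\le L^2\int_0^t\max_{\operatorname{dist}(i,j)\le h}y_j^2\,\mathrm dt'
\qquad\forall i\in\mathcal V,\ t\in[0,T].
\end{equation}
\end{defn}
Condition \eqref{local} covers static gains of range $h$ with absolute row sums at most $L$. It also covers dynamic, sampled, time-varying and nonlinear laws with the same range and gain. It allows the design to use the whole model. Nothing is required after time $T$, so messages with a delay of at least $T$ may come from anywhere. The law \eqref{law} is local for every $h$ and $T$ if all $k_i\le L$.

\begin{prob}{\em Price of local control.}
\begin{enumerate}
\item How large can $J_d/J_c^*$ be in the class $\mathcal C$?
\item Can this worst case be lowered by any other local control law?
\end{enumerate}
\end{prob}

\section{Performance of the isolated design}\label{sec:upper}
We use scattering variables, a standard tool for passive systems \cite{Schaft}, chosen so that they diagonalize both the cost and the supplied power. The wave \emph{emitted} by bus $i$, the wave \emph{absorbed} by it, and twice the stored energy are
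\[
\alpha_i=\frac{u_i+k_i\omega_i}{\sqrt{2D_i}},\qquad
\beta_i=\sqrt{2D_i}\,\omega_i-\alpha_i,\qquad
W=\sum_{i\in\mathcal V}m_i\omega_i^2+2\sum_{(i,j)\in\mathcal E}\int_0^{\theta_{ij}}F_{ij}(\delta)\,\mathrm d\delta ,
\]
where each line is counted once. The isolated design is the choice $\bm\alpha=\bm 0$.

\begin{lem}{\em Cost and energy in wave variables.}\label{lem:wave}
In both models, $u_i-d_i\omega_i=\sqrt{D_i/2}\,(\alpha_i-\beta_i)$ and
\begin{equation}\label{wave}
J(\bm u)=\sum_i\bigl(p_i\|\beta_i\|^2+\sigma_i\|\alpha_i\|^2\bigr),\qquad \dot W=\sum_i(\alpha_i^2-\beta_i^2).
\end{equation}
\end{lem}
\begin{pf}
Omit the index. We have $\sqrt{2D}\,\beta=(k+2d)\omega-u$, which gives the first formula. Since $q=rk(k+2d)$,
\[
p\beta^2+\sigma\alpha^2=\frac r{2D}\Bigl[k\bigl((k+2d)\omega-u\bigr)^2+(k+2d)(u+k\omega)^2\Bigr]=ru^2+q\omega^2 .
\]
Finally, $\alpha^2-\beta^2=2\omega(u-d\omega)$, and these terms sum to $\dot W$ by \eqref{swing}.
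\end{pf}
Under \eqref{law} we have $\dot W=-2\sum_iD_i\omega_i^2$. By LaSalle's principle, the domain of attraction of the linearized model is the whole state space.

The next lemma is a shifted form of the Kantorovich inequality \cite{Horn}.
\begin{lem}\label{lem:mean}
For $s\in[0,1]$ define
\[
A(s)=(1-s)\pl+s\pu,\qquad B(s)=\Bigl(\frac{1-s}{\pl+\sigma}+\frac s{\pu+\sigma}\Bigr)^{-1}-\sigma .
\]
Then $A(s)\le\rl B(s)$, with equality for some $s\in(0,1)$.
\end{lem}
\begin{pf}
At the endpoints $A=B$. With $X=(1-s)(\pu+\sigma)+s(\pl+\sigma)$, we have
\[
XB=(1-s)\pl(\pu+\sigma)+s\pu(\pl+\sigma),\qquad X(A-B)=s(1-s)(\pu-\pl)^2 .
\]
Hence, for $0<s<1$,
\[
\frac AB=1+(\pu-\pl)^2\Bigl(\frac{\pl(\pu+\sigma)}s+\frac{\pu(\pl+\sigma)}{1-s}\Bigr)^{-1}.
\]
For $x,y>0$, the minimum of $x/s+y/(1-s)$ on $(0,1)$ is $(\sqrt x+\sqrt y)^2$.
\end{pf}

\begin{thm}{\em Network-independent upper bounds.}\label{thm:upper}
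Consider any network in $\mathcal C$.
\begin{itemize}
\item[(a)] In the linearized model, $J_d\le\rl J_c^*$ for every initial state.
\item[(b)] In the nonlinear model, $J_d\le\rn J_c^*$ for every initial state in the domain of attraction.
\end{itemize}
\end{thm}
\begin{pf}
Let $W_0$ be the initial value of $W$. Let $(\bm0,\bm\beta)$ be the waves of the isolated design, and $(\bm\alpha',\bm\beta')$ those of an admissible input $\bm u'$ of finite cost. Integration of \eqref{wave} gives
\begin{equation}\label{balance}
\|\bm\beta\|^2=W_0,\qquad \|\bm\beta'\|^2=W_0+\|\bm\alpha'\|^2 .
\end{equation}
Thus $J_d\le\pu W_0$ and $J(\bm u')\ge\pl W_0$, which proves (b).

For (a), we may assume $W_0>0$. The difference of the two trajectories is again a trajectory, and its energy is zero at $t=0$ and in the limit. Therefore $\|\bm\beta'-\bm\beta\|^2=\|\bm\alpha'\|^2$. Together with \eqref{balance}, this yields
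\[
\langle\bm\beta,\bm\beta'\rangle=W_0 .
\]
Put $w_i=\|\beta_i\|^2$. By \eqref{wave}, \eqref{balance} and the Cauchy--Schwarz inequality,
\begin{equation}\label{certificate}
J(\bm u')\ge\sum_i(p_i+\sigma)\|\beta_i'\|^2-\sigma W_0\ge W_0^2\Bigl(\sum_i\frac{w_i}{p_i+\sigma}\Bigr)^{-1}-\sigma W_0 .
\end{equation}
Choose $s\in[0,1]$ with $J_d=\sum_ip_iw_i=A(s)W_0$. The function $1/(p+\sigma)$ lies below its chord on $[\pl,\pu]$, so the right side of \eqref{certificate} is at least $B(s)W_0$. Lemma \ref{lem:mean} completes the proof.
\end{pf}

\begin{rem}
The choice $\sigma=\pl$ is always allowed. With $\kappa=\pu/\pl$ it gives
\[
\rl=1+\frac{(\kappa-1)^2}{(\sqrt{\kappa+1}+\sqrt{2\kappa})^2},
\]
which is below $1.072$ for $\kappa=2$ and below $2.34$ for $\kappa=10$. The case $\kappa=1$ is the known optimality of matched damping \cite{Sepulchre,Pates}. Part (a) is an inequality between cost matrices, so it also holds for the stationary mean cost under white power fluctuations of any covariance. Moreover, \eqref{certificate} certifies an observed transient from the sums of $w_i$, $p_iw_i$ and $w_i/(p_i+\sigma)$, where $w_i=2D_i\|\omega_i\|^2$. These three sums can be accumulated from the bottom level upwards without any line data.
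\end{rem}

\section{Radial power systems with long feeders}\label{sec:feeders}
The lower bounds rest on one mechanism. A cheap ESS at the end of a long feeder can emit a wave that meets a disturbance in a small central network and redirects its energy. This wave has to leave before the disturbance can be detected near the ESS. The construction below makes this precise for both models. It uses the fact, which goes back to Lamb \cite{Lamb}, that a long lossless line acts as a damper.

\begin{defn}{\em Core with ports.}
A core is an unloaded radial network with positive inertias, without damping or storage, and with finitely many ports $f=0,1,\dots$. Port $f$ is located at a bus $i(f)$ and has impedance $Z_f>0$, incoming wave $a_f$ and outgoing wave $c_f$. The dynamics are $\dot\theta_i=\omega_i$ and
\begin{equation}\label{core}
m_i\dot\omega_i=-\sum_jF_{ij}+\sum_{f:\,i(f)=i}\bigl(\sqrt{2Z_f}\,a_f-Z_f\omega_i\bigr),\qquad c_f=\sqrt{2Z_f}\,\omega_{i(f)}-a_f .
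\end{equation}
\end{defn}
Along \eqref{core}, $\dot W=\sum_f(a_f^2-c_f^2)$. We assign the price $p_0=\pl$ to port $0$ and $p_f=\pu$ to the other ports.

\begin{defn}{\em Experiment.}\label{def:experiment}
An experiment consists of two solutions of \eqref{core} on $\mathbb R$, a free one with waves $(a_f,c_f)$ and a steered one with waves $(a_f',c_f')$, with the following properties.
\begin{enumerate}
\item For $t<0$ the solutions coincide, all outgoing waves vanish, and $\theta_{i(0)}=0$.
\item We have $a_0\equiv0$, and $a_f'=a_f$ for $f\ge1$. All incoming waves are bounded, piecewise continuous and square integrable, and they vanish after a finite time $t_1$.
\item On both solutions, frequencies and line angles tend to zero as $t\to\pm\infty$. Moreover, $\sum_f\|a_f\|^2>0$, and $\sum_f\|a_f'\|^2<b_{ij}$ for every line of the core.
\end{enumerate}
Its costs are $\Jf=\sum_fp_f\|c_f\|^2$ and $\Js=\sum_fp_f\|c_f'\|^2+\sigma\|a_0'\|^2$.
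\end{defn}

Two scalings preserve these properties and the ratio $\Jf/\Js$. The first multiplies all $m_i$, $b_{ij}$ and $Z_f$ by a constant, and the waves by its square root. We use it to assume $Z_f\le1$. The second compresses time. It replaces $m_i$, $b_{ij}$, $\theta_i(t)$ and $a_f(t)$ by $\eta m_i$, $b_{ij}/\eta$, $\theta_i(t/\eta)$ and $a_f(t/\eta)/\eta$, and it leaves the impedances unchanged.

\begin{defn}{\em The network $\mathcal G_N$ and its initial state.}\label{def:GN}
Take an experiment with $Z_f\le1$ and $t_1\le1$, and delay it by one time unit. Set $\ell_0=1$ and $\ell_f=2$ for $f\ge1$.
\begin{enumerate}
\item Replace port $f$ by a feeder, that is, a path of new buses $j=1,\dots,\ell_fN$ attached to the core bus $i(f)$, which counts as $j=0$. Each new bus has inertia $Z_f/N$. Each new line is unloaded and has strength $NZ_f$.
\item The last bus of feeder $f$, called its terminal, has $D=Z_f$. Every other bus, including those of the core, has $D=N^{-2}$.
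\item Terminal $0$ has the prices $(\pl,\sigma)$, and every other bus has the prices $(\pu,\pu+\sigma)$. Dampings and weights are given by \eqref{inverse}.
\item The core starts in the state of the delayed experiment at $t=0$. Feeder $f$ starts with
\[
\omega_j=N(\theta_j-\theta_{j-1})=a_f(j/N)/\sqrt{2Z_f},\qquad j\ge1 .
\]
\end{enumerate}
\end{defn}
Thus $\mathcal G_N$ is radial, belongs to $\mathcal C$, and has $k_i\le D_i\le1$. It is unloaded, so $W\ge0$. All angles, frequencies and flows on feeder $0$ are initially zero. The initial value of $W$ on the core is $\sum_f\int_{-\infty}^0a_f^2$, and the feeders contribute Riemann sums. Hence the initial value of $W$ on $\mathcal G_N$ satisfies
\begin{equation}\label{WN}
W_0^N\longrightarrow\sum_f\|a_f\|^2\qquad(N\to\infty).
\end{equation}

In the next two lemmas, $\bm u^N$ is a sequence of inputs for $\mathcal G_N$ with bounded costs. By \eqref{wave}, its waves are bounded in $L^2$ and $W\le C$ at all times, where $C$ denotes constants independent of $N$. Passing to a subsequence, we assume that the waves $\alpha_f^N,\beta_f^N$ of terminal $f$ converge weakly in $L^2(0,\infty)$ to limits $\alpha_f,\beta_f$.

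\begin{lem}{\em Feeders become pure delays.}\label{lem:delay}
Let $\hat c_f$ be the outgoing waves of the solution of \eqref{core} on $[0,\infty)$ with the prescribed initial state and the incoming waves
\[
\hat a_f(t)=a_f(t)\quad(0\le t<\ell_f),\qquad \hat a_f(t)=\alpha_f(t-\ell_f)\quad(t\ge\ell_f).
\]
Then $\beta_f(t+\ell_f)=\hat c_f(t)$ for almost every $t\ge0$.
\end{lem}
\begin{pf}
Fix a feeder, omit $f$, and put $n=\ell N$. For $1\le j\le n$ let $x_j=N(\theta_j-\theta_{j-1})$. Let $g_j=x_j$ in the linearized model and $g_j=N\sin(x_j/N)$ in the nonlinear model. The energy bound and continuity in time give $|x_j/N|\le CN^{-1/2}$. Consequently,
\begin{equation}\label{apriori}
\frac1N\sum_{j=1}^n(\omega_j^2+x_j^2)\le C,\qquad \frac1N\sum_{j=1}^n|g_j-x_j|\le CN^{-3/2}.
\end{equation}
The feeder equations are
\[
\dot x_j=N(\omega_j-\omega_{j-1}),\qquad \dot\omega_j=N(g_{j+1}-g_j+\xi_j),\qquad 1\le j\le n,
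\]
where $\xi_j=(u_j-d_j\omega_j)/Z$ for $j<n$, $\xi_n=0$, and $g_{n+1}=(u_n-d_n\omega_n)/Z$. Since $D_j=N^{-2}$ for $j<n$, Lemma \ref{lem:wave} and the Cauchy--Schwarz inequality give $\sum_j\|\xi_j\|\le CN^{-1/2}$. At the terminal,
\[
\alpha^N=\sqrt{Z/2}\,(\omega_n+g_{n+1}),\qquad \beta^N=\sqrt{Z/2}\,(\omega_n-g_{n+1}).
\]
At the core end define $a^N=\sqrt{Z/2}\,(\omega_0+g_1)$ and $c^N=\sqrt{Z/2}\,(\omega_0-g_1)$.

For $\phi\in C_c^\infty(\mathbb R)$ and either sign, put $\phi_j=\phi(t\pm j/N)$ and $I_\pm=N^{-1}\sum_{j=1}^n(\omega_j\pm x_j)\phi_j$. Summation by parts gives
\begin{align*}
\dot I_\pm={}&g_{n+1}\phi_n-g_1\phi_0\pm(\omega_n\phi_{n+1}-\omega_0\phi_1)+\sum_{j=1}^n\xi_j\phi_j\\
&+\sum_{j=1}^n\Bigl[\tfrac1N(\omega_j\pm x_j)\dot\phi_j-g_j(\phi_j-\phi_{j-1})\mp\omega_j(\phi_{j+1}-\phi_j)\Bigr].
\end{align*}
Both differences of $\phi$ in the last sum equal $\pm\dot\phi_j/N+O(N^{-2})$. By \eqref{apriori},
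\[
\dot I_\pm=(g_{n+1}\pm\omega_n)\phi(t\pm\ell)-(g_1\pm\omega_0)\phi(t)+o(1)\quad\text{in }L^1(0,\infty).
\]
The initial state gives $I_-(0)=0$ and $\sqrt{Z/2}\,I_+(0)\to\int_0^\ell a\phi$. Integration over $[0,\infty)$ therefore yields
\begin{equation}\label{weak}
\int_0^\infty a^N\phi\,\mathrm dt\to\int_0^\infty\hat a\phi\,\mathrm dt,\qquad
\int_0^\infty c^N\phi\,\mathrm dt\to\int_0^\infty\beta(t)\phi(t-\ell)\,\mathrm dt .
\end{equation}

The feeder injects $Zg_1=\sqrt{2Z}\,a^N-Z\omega_0$ into the core, and $c^N=\sqrt{2Z}\,\omega_0-a^N$. Thus the core buses of $\mathcal G_N$ satisfy \eqref{core} with the waves $a_f^N,c_f^N$, up to the terms $u_i-d_i\omega_i$, which tend to zero in $L^2$. The core frequencies are uniformly bounded. Along a further subsequence, the core angles converge locally uniformly and the frequencies converge weak-$*$. By \eqref{weak} we can pass to the limit in the weak form of \eqref{core}, including the initial values. The limit is the unique solution with the incoming waves $\hat a_f$. Hence $c^N\to\hat c$ in distributions, and the second limit in \eqref{weak} gives the claim.
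\end{pf}

The following estimate is in the spirit of the propagation bound of Lieb and Robinson \cite{Lieb}.
\begin{lem}{\em The cheap terminal is initially silent.}\label{lem:silent}
There is $T_1\in(0,1]$, depending only on $h,L,T$ and $Z_0$, such that $\alpha_0=0$ on $[0,T_1]$ whenever all $\bm u^N$ are $(h,L,T)$-local.
\end{lem}
\begin{pf}
We may assume $h\ge1$. For $\lambda>0$ let $\|v\|_\lambda^2=\int_0^Te^{-2\lambda t}v^2\,\mathrm dt$. Young's inequality gives $\|\int_0^t|v|\,\|_\lambda\le\|v\|_\lambda/\lambda$. On feeder $0$ define $Y_j=\max_{j\le l\le N}\|y_l\|_\lambda$. By \eqref{apriori}, $Y_1\le C\sqrt N$, uniformly in $\lambda$.

Let $l>h$. The buses within distance $h$ of bus $l$ lie on this feeder. An integration by parts shows that \eqref{local} remains true with the decreasing weight $e^{-2\lambda t}$. Therefore
\begin{equation}\label{ubound}
\|u_l\|_\lambda\le L\sqrt{2h+1}\,Y_{l-h}.
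\end{equation}
The quantities that define $y_l$ start at zero and satisfy
\[
|\dot\theta_l|\le y_l,\qquad |\dot\omega_l|\le\frac N{Z_0}(3y_l+|u_l|),\qquad |\dot F_{l,l\pm1}|\le NZ_0(y_l+y_{l\pm1}).
\]
Hence $Y_l\le(KN/\lambda)Y_{l-h}$ for all $l>h$, where $K$ depends only on $h$, $L$ and $Z_0$. Choose $\lambda=3KN$. Starting from $l=N-h$, the inequality can be iterated at least $N/h-2$ times, so $Y_{N-h}\le C\sqrt Ne^{-N/h}$. Set $T_1=\min\{1,T,1/(6Kh)\}$. By \eqref{ubound} at the terminal,
\[
\|\alpha_0^N\|_{L^2(0,T_1)}\le Ce^{\lambda T_1}Y_{N-h}\le C\sqrt N\,e^{-N/(2h)}\longrightarrow0 .
\]
\end{pf}

\begin{prop}{\em From an experiment to a lower bound.}\label{prop:transfer}
Consider an experiment and let $0<\rho<\Jf/\Js$. For every $(h,L,T)$ the experiment can be scaled so that the following holds for all large $N$. The initial state of $\mathcal G_N$ lies in the domain of attraction, and every $(h,L,T)$-local input satisfies $J(\bm u)>\rho J_c^*>0$.
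\end{prop}
\begin{pf}
First arrange $Z_f\le1$ and take $T_1$ from Lemma \ref{lem:silent}. Compression of time does not change $T_1$. We may therefore compress until $t_1\le1$ and, after the delay of Definition \ref{def:GN},
\begin{equation}\label{early}
\sum_fp_f\int_1^{1+T_1}c_f^2\,\mathrm dt>\rho\Js .
\end{equation}

\emph{Centralized cost.} Apply $u_i=-k_i\omega_i+\sqrt{2D_i}\,\alpha_i$, where terminal $0$ emits $a_0'(t+1)$ and no other bus emits. By \eqref{WN} and property 3, for large $N$ we have $W\le W_0^N+\|a_0'\|^2<b_{ij}$ on every line at all times. The same bound holds along the experiment, so by continuity all line angles stay in $(-\pi/3,\pi/3)$. On a tree, $\bm\omega\equiv\bm0$ and $\bm u\equiv\bm 0$ force all flows to vanish. After the emission ends, LaSalle's principle thus shows that the input is admissible. The same argument applies to the isolated design. Also, $J_c^*\ge\pl W_0^N>0$.

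For this input, the solution in Lemma \ref{lem:delay} is the steered one. Weak lower semicontinuity gives $\liminf\|\beta_f^N\|\ge\|c_f'\|$ at each terminal. On the other hand, the sum over all buses satisfies
\[
\sum_i\|\beta_i^N\|^2=W_0^N+\|a_0'\|^2\longrightarrow\sum_f\|a_f'\|^2=\sum_f\|c_f'\|^2 .
\]
Hence $\|\beta_f^N\|\to\|c_f'\|$, and the total absorbed by the other buses tends to zero. By \eqref{wave} the cost tends to $\Js$, so $\limsup J_c^*\le\Js$.

\emph{Local cost.} Suppose that, for infinitely many $N$, a local input has $J(\bm u^N)\le\rho J_c^*$. These costs are bounded, so both lemmas apply along a subsequence. By Lemma \ref{lem:silent}, $\hat a_0=0$ on $[0,1+T_1]$. For $f\ge1$ we have $\hat a_f=a_f$ on this interval, because $\ell_f=2$. The limiting core thus follows the free solution until time $1+T_1$. Lemma \ref{lem:delay} and \eqref{early} give
\[
\liminf J(\bm u^N)\ge\sum_fp_f\|\beta_f\|^2>\rho\Js ,
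\]
which contradicts $\limsup J_c^*\le\Js$.
\end{pf}

\section{Performance limits of local control}\label{sec:lower}
It remains to find experiments whose cost ratios approach the constants in \eqref{rho}.

\medskip\noindent\textbf{Case 1. Linearized model.}
Here the emitted wave redirects energy by interference at a single bus.

\begin{lem}\label{lem:linear}
There are experiments with one core bus and two ports for which $\Jf/\Js$ is arbitrarily close to $\rl$.
\end{lem}
\begin{pf}
Let $s\in(0,1)$ give equality in Lemma \ref{lem:mean}. Take a bus of inertia $m$, at rest for $t<0$, with $Z_0=(1-\sqrt s)/2$ and $Z_1=(1+\sqrt s)/2$. Let $\psi$ be the indicator function of $[0,1]$, and put $a_1=\psi$ and $a_0'=\zeta\psi$ with $\zeta\in\mathbb R$. The steered equation is
\[
m\dot\omega=-\omega+\bigl(\sqrt{2Z_0}\,\zeta+\sqrt{2Z_1}\bigr)\psi .
\]
As $m\to0$, its solution converges in $L^2$ to the forcing term. Thus $c_f'\to z_f\psi$, where
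\[
(z_0,z_1)=(\sqrt{1-s},\sqrt s)+\zeta\,(-\sqrt s,\sqrt{1-s}).
\]
The choice $\zeta=0$ shows that $\Jf\to A(s)$. Since $z_0^2+z_1^2=1+\zeta^2$,
\[
\Js\to(\pl+\sigma)z_0^2+(\pu+\sigma)z_1^2-\sigma .
\]
As $\zeta$ varies, $(z_0,z_1)$ ranges over the line $\sqrt{1-s}\,z_0+\sqrt s\,z_1=1$. The minimum of the last expression on this line is $B(s)$.
\end{pf}

\noindent\textbf{Case 2. Nonlinear model.}
The core is a path with center $0$ and ends $1$ and $2$, with unit inertias and unit line strengths. At $t=0$ its state is
\begin{equation}\label{anti}
\theta_0=\theta_1=\theta_2=0,\qquad \omega_0=0,\qquad \omega_1=-\omega_2=\nu ,
\end{equation}
so that $W=2\nu^2$. Left alone, the ends swing in opposition and the center does not move. However, the period of each end depends on its amplitude. A weak wave can therefore detune the two ends, after which the center absorbs almost all the energy. The feedback used for this purpose is a damping control of Jurdjevic--Quinn type \cite{Jurdjevic} for a slightly reweighted energy.

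\begin{lem}{\em Draining the core with a weak wave.}\label{lem:drain}
Let $\nu>0$ be sufficiently small and let $0<\epsilon<1/4$. Give the core a single port, at its center. There are $Z_0>0$, $t_1<\infty$ and a continuous wave $a_0'$ on $[0,t_1]$ such that the solution from \eqref{anti} satisfies $\|a_0'\|^2<\epsilon\nu^2$ and $W(t_1)<\epsilon\nu^2$.
\end{lem}
\begin{pf}
\emph{Free pendulums.} The solution of $\ddot\delta=-\sin\delta$ with energy $E=\frac12\dot\delta^2+1-\cos\delta\in(0,2)$ has period $4\int_0^{\pi/2}(1-\frac E2\sin^2\varphi)^{-1/2}\mathrm d\varphi$. Its angular frequency $\Omega(E)$ is therefore strictly decreasing. Let $G(E)$ be the time average of $\sin^2\delta$. This function is continuous, $G(0)=0$, and $G(E)>0$ for $E>0$.

As $E\to0$ the normalized motion becomes sinusoidal. Choose $\nu$ so small that, for $0<E\le2\nu^2$, we have $\Omega(E)\in(1/2,1)$ and the first harmonic of $\sin\delta$ carries at least half of $G(E)$. For two different energies in this range, the fundamental frequency of either motion differs from all harmonics of the other. The Cauchy--Schwarz inequality for the remaining harmonics gives
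\begin{equation}\label{cross}
\bigl|\text{time average of }\sin\delta_1\sin\delta_2\bigr|\le\tfrac12\sqrt{G(E_1)G(E_2)}\le\tfrac14\bigl(G(E_1)+G(E_2)\bigr).
\end{equation}
This also holds if one energy is zero.

\emph{The steering wave.} Let $Z_0=1/\mu$ with $\mu>0$. For $i=1,2$ put $\delta_i=\theta_i-\theta_0$, $S_i=\sin\delta_i$ and $E_i=\frac12\omega_i^2+1-\cos\delta_i$. We impose
\begin{equation}\label{steer}
\omega_0=\mu w,\qquad w=(1-\epsilon)S_1+(1+\epsilon)S_2,\qquad \dot\delta_i=\omega_i-\mu w,\qquad \dot\omega_i=-S_i .
\end{equation}
This is consistent with \eqref{anti}, and it solves \eqref{core} for
\begin{equation}\label{a0}
a_0'=\sqrt{\mu/2}\,\bigl(\mu\dot w-\epsilon(S_1-S_2)\bigr).
\end{equation}
We have $\dot E_i=-\mu wS_i$. Hence $(1-\epsilon)E_1+(1+\epsilon)E_2$ is nonincreasing, $E_i\le2\nu^2$, and $\dot w$ is bounded uniformly for $\mu\le1$.

\emph{Averaging.} In the slow time $\tau=\mu t$ the energies are uniformly Lipschitz. Along a sequence $\mu\to0$ they converge locally uniformly to functions $\bar E_i(\tau)$, and $S_1^2$, $S_2^2$, $S_1S_2$ converge weak-$*$ to functions $G_1$, $G_2$, $\chi$. We claim that, almost everywhere,
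\begin{equation}\label{claim}
G_i=G(\bar E_i),\qquad\text{and}\qquad |\chi|\le\tfrac14(G_1+G_2)\ \text{ where }\bar E_1\ne\bar E_2 .
\end{equation}
Fix $\tau_0$ and a tolerance. The Fourier series of free motions converge absolutely. So there is a window length in $t$ over which the averages of the three products, along any free motions with the energies $\bar E_i(\tau_0)$, are within the tolerance of their long-time averages. Solutions depend continuously on the initial state and on $\mu$. For small $\mu$, the same therefore holds with twice the tolerance along \eqref{steer}, on every window inside a small fixed $\tau$-neighborhood of $\tau_0$. Tiling intervals by such windows and using \eqref{cross} proves \eqref{claim} at every common Lebesgue point.

The limits of the energy equations are
\begin{align*}
\frac{\mathrm d}{\mathrm d\tau}(\bar E_1+\bar E_2)&=-(G_1+G_2+2\chi)+\epsilon(G_1-G_2),\\
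\frac{\mathrm d}{\mathrm d\tau}(\bar E_1-\bar E_2)&=-(G_1-G_2)+\epsilon(G_1+G_2-2\chi).
\end{align*}
Almost everywhere on the set $\{\bar E_1=\bar E_2\}$, the second derivative displayed vanishes and $G_1=G_2$. Since $\epsilon>0$, this forces $2\chi=G_1+G_2$ there. With \eqref{claim}, we obtain $2\chi\ge-\frac12(G_1+G_2)$ almost everywhere, and hence
\[
\frac{\mathrm d}{\mathrm d\tau}(\bar E_1+\bar E_2)\le-\tfrac14(G_1+G_2).
\]
It follows that $\int_0^\infty(G_1+G_2)\,\mathrm d\tau\le4\nu^2$ and $\bar E_1+\bar E_2\to0$.

Choose $\tau_1$ with $2(\bar E_1+\bar E_2)(\tau_1)<\epsilon\nu^2$, and put $t_1=\tau_1/\mu$. Since $W=2(E_1+E_2)+\mu^2w^2$, we have $W(t_1)<\epsilon\nu^2$ for small $\mu$ in the sequence. Finally, by \eqref{a0},
\[
\int_0^{t_1}(a_0')^2\,\mathrm dt\longrightarrow\frac{\epsilon^2}2\int_0^{\tau_1}(G_1+G_2-2\chi)\,\mathrm d\tau\le4\epsilon^2\nu^2<\epsilon\nu^2 .
\]
\end{pf}

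\begin{lem}\label{lem:nonlinear}
For every sufficiently small $\nu>0$ and every $\rho<\rn$, this core has an experiment with three ports, $\sum_f\|a_f\|^2=2\nu^2$ and $\Jf/\Js>\rho$.
\end{lem}
\begin{pf}
Assume $3\nu^2<1$. Take $Z_0$ and $a_0'$ from Lemma \ref{lem:drain}, and extend $a_0'$ by zero. Add ports $1$ and $2$ of impedance $\gamma>0$ at the ends. For $t\le0$ put $\theta_0=0$ and $\theta_2=-\theta_1$, and solve
\[
\ddot\theta_1=-\sin\theta_1+\gamma\dot\theta_1
\]
backwards from \eqref{anti}. This motion tends to rest as $t\to-\infty$. It solves \eqref{core} with $a_0=0$, with $a_f=\sqrt{2\gamma}\,\omega_f$ for $f=1,2$, and with no outgoing waves. For $t>0$ put $a_1=a_2=0$. The energy balance gives $\sum_f\|a_f\|^2=2\nu^2$, so $\sum_f\|a_f'\|^2<1$. The free and the steered solution tend to rest as $t\to\infty$ by LaSalle's principle. Thus they form an experiment.

The free solution remains antisymmetric, so $c_0=0$ and $\Jf=2\pu\nu^2$. For the steered solution, $\|c_0'\|^2\le(2+\epsilon)\nu^2$ and
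\[
\|c_1'\|^2+\|c_2'\|^2\le2\gamma\int_0^{t_1}(\omega_1^2+\omega_2^2)\,\mathrm dt+W(t_1).
\]
By Lemma \ref{lem:drain} and continuous dependence on $\gamma$, the right side is less than $\epsilon\nu^2$ for small $\gamma$. Hence $\Js\le\nu^2[2\pl+\epsilon(\pl+\pu+\sigma)]$. It remains to choose $\epsilon$ small.
\end{pf}

\begin{thm}{\em Exact price of local control.}\label{thm:lower}
Let $\rho^*=\rl$ for the linearized model and $\rho^*=\rn$ for the nonlinear model. For every $(h,L,T)$ and every $\epsilon\in(0,1)$ there are an unloaded radial network in $\mathcal C$ with all $k_i\le1$, and an initial state in the domain of attraction, such that
\[
J(\bm u)>(\rho^*-\epsilon)J_c^*>0\qquad\text{for every $(h,L,T)$-local input }\bm u .
\]
In the linearized model the network is a path. In the nonlinear model it consists of three paths joined at one bus, and all line angles stay below $\epsilon$ in modulus under the isolated design. Consequently, for $L\ge1$,
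\begin{equation}\label{minimax}
\sup\ \inf_{\bm u\ \mathrm{local}}\frac{J(\bm u)}{J_c^*}=\sup\frac{J_d}{J_c^*}=\rho^* ,
\end{equation}
where the suprema range over the networks in $\mathcal C$ with all $k_i\le L$ and the initial states in the domain of attraction with $J_c^*>0$.
\end{thm}
\begin{pf}
Apply Proposition \ref{prop:transfer} to the experiment of Lemma \ref{lem:linear} or Lemma \ref{lem:nonlinear}. In the nonlinear case both scalings preserve the ratio $\sum_f\|a_f\|^2/b_{ij}=2\nu^2$ on the core. By \eqref{WN}, for large $N$ the isolated design keeps $2(1-\cos\theta_{ij})\le3\nu^2$ on every line, and $\nu$ is arbitrarily small. The first supremum in \eqref{minimax} is thus at least $\rho^*$. It is at most the second because \eqref{law} is local, and the second is at most $\rho^*$ by Theorem \ref{thm:upper}.
\end{pf}

\begin{rem}
For $\sigma=\pl$ and $\kappa=\pu/\pl\to1$, we have $\rl-1\sim(\kappa-1)^2/8$, whereas $\rn-1=\kappa-1$. For $\kappa\to\infty$, $\rn/\rl\to3+2\sqrt2$. Linearization therefore underestimates the worst-case value of coordination, however small the line angles are.
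\end{rem}

\begin{rem}
Theorem \ref{thm:lower} is a worst-case statement. Its networks have long feeders, stiff lines and small inertias, and in the nonlinear case their frequency deviations need not be small. They fall outside the uniformity hypotheses of \cite{Shin,Zhou}, and on a fixed network communication can of course help. The gain bound is also essential. Miller and Davison \cite{Miller} show that decentralized periodic controllers, with no such bound, approach the LQR cost of a controllable, observable and strongly connected linear plant.
\end{rem}

\section{Power system with voltage dynamics}\label{sec:voltage}
We now add voltage dynamics and weights on angles and voltages. In terms of the potential $U$ of \cite{Wu}, the lossless model of that paper is
\[
\dot\theta_i=\omega_i,\qquad m_i\dot\omega_i=-d_i\omega_i-\frac{\partial U}{\partial\theta_i}+u_{i,\omega},\qquad \tau_i\dot v_i=-v_i\frac{\partial U}{\partial v_i}+u_{i,v}.
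\]

\begin{defn}{\em Linearized power system in channel form.}
Each bus has two channels $c$. The angle channel has $z_c=\theta_i$, $m_c=m_i$, $d_c=d_i$ and $u_c=u_{i,\omega}$. The voltage channel has $z_c=v_i-v_i^*$, $m_c=0$, $d_c=\tau_i/v_i^*>0$ and $u_c=u_{i,v}/v_i^*$. With $\bm H$ the Hessian of $U$ at the synchronous state, the dynamics and the cost are
\begin{equation}\label{channels}
m_c\ddot z_c+d_c\dot z_c+(\bm H\bm z)_c=u_c,\qquad
J(\bm u)=\sum_c\bigl(\hat q_c\|z_c\|^2+q_c\|\dot z_c\|^2+r_c\|u_c\|^2\bigr).
\end{equation}
All weights are positive, except that $q_c=0$ on voltage channels. The infimum of $J$ is $J_c^*$.
\end{defn}

\begin{assum}{\em Operating point and angle reference.}\label{assum:voltage}
\begin{enumerate}
\item The Hessian satisfies $\bm H\succeq0$. This follows from the open-loop stability assumptions of \cite{Wu}.
\item In the cost and in the feedback, angles are measured against the synchronous trajectory, for example through a common clock.
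\end{enumerate}
\end{assum}

The isolated LQR has the form $u_c=-\hat k_cz_c-k_c\dot z_c$, and $J_d$ denotes its cost. On an angle channel, $\hat k_c=\sqrt{\hat q_c/r_c}$ and $k_c=(d_c^2+q_c/r_c+2m_c\hat k_c)^{1/2}-d_c$. On a voltage channel, $\hat k_c>0$ and $k_c=0$. Write $[x]=\max_cx_c$ and, with $0/0=0$, define
\begin{gather*}
D_c=d_c+k_c,\qquad \chi_c=\frac1{r_c}+\frac{\hat k_c^2}{\hat q_c}+\frac{k_c^2}{q_c},\\
\Gamma=[q/D]\,[\chi/D]+[\hat q/\hat k]\,\bigl([\chi/\hat k]+2\,[m/D]\,[\chi/D]\bigr).
\end{gather*}
Each bracket is a maximum of single-bus quantities, and none of them involves $\bm H$.

\begin{thm}{\em Stability and performance with voltage dynamics.}\label{thm:voltage}
Under Assumption \ref{assum:voltage}, the isolated design makes \eqref{channels} asymptotically stable. For every initial state,
\[
J_d\le[r\chi]\,\bigl(1+\sqrt\Gamma\bigr)^2J_c^* .
\]
\end{thm}
\begin{pf}
Let $\bm M$, $\bm D$ and $\hat{\bm K}$ be the diagonal matrices with entries $m_c$, $D_c$ and $\hat k_c$. For a closed-loop eigenvalue $\lambda$ there is $\bm z\ne\bm0$ with $(\lambda^2\bm M+\lambda\bm D+\bm H+\hat{\bm K})\bm z=\bm0$. Taking the inner product with $\bm z$ gives $a\lambda^2+b\lambda+c=0$ with $a\ge0$ and $b,c>0$. Hence $\operatorname{Re}\lambda<0$.

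Now let $\bm z$ be the closed-loop trajectory. Let $\bm z'$ be the trajectory of an input $\bm u'$ of finite cost from the same state, and let $J_c'$ be the contribution of channel $c$ to $J(\bm u')$. The difference $\bm e=\bm z'-\bm z$ starts from the zero state and satisfies
\[
\bm M\ddot{\bm e}+\bm D\dot{\bm e}+(\bm H+\hat{\bm K})\bm e=\bm\xi,\qquad \xi_c=u_c'+\hat k_cz_c'+k_c\dot z_c' .
\]
The Cauchy--Schwarz inequality gives $\|\xi_c\|^2\le\chi_cJ_c'$. By stability, $\bm e,\dot{\bm e}\in L^2$ and the state of this equation tends to zero. Multiplying it by $\dot{\bm e}$ and by $\bm e$, and integrating, we obtain
\[
\sum_cD_c\|\dot e_c\|^2=\langle\bm\xi,\dot{\bm e}\rangle,\qquad
\sum_c\hat k_c\|e_c\|^2\le\langle\bm\xi,\bm e\rangle+\sum_cm_c\|\dot e_c\|^2 .
\]
By Young's inequality,
\[
\sum_cD_c\|\dot e_c\|^2\le[\chi/D]\,J(\bm u'),\qquad
\sum_c\hat k_c\|e_c\|^2\le\bigl([\chi/\hat k]+2\,[m/D]\,[\chi/D]\bigr)J(\bm u').
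\]
Put $\|\bm z\|_Q^2=\sum_c(\hat q_c\|z_c\|^2+q_c\|\dot z_c\|^2)$. Then $\|\bm e\|_Q^2\le\Gamma J(\bm u')$ and $\|\bm z'\|_Q^2\le J(\bm u')$, so $\|\bm z\|_Q^2\le(1+\sqrt\Gamma)^2J(\bm u')$. Finally, the Cauchy--Schwarz inequality applied to the feedback law gives $J_d\le[r\chi]\,\|\bm z\|_Q^2$.
\end{pf}

\begin{rem}
The controller of \cite{Wu} feeds back $\theta_i-\theta_g$ for a reference bus $g$. If the transmission network holds the angle and voltage of $g$ fixed, Theorem \ref{thm:voltage} applies after the channels of $g$ are deleted. If $g$ moves, stability can fail.

To see this, take the unloaded path $g,1,2$ at unit voltages, with unit inertias and line strengths $1$ and $\epsilon$. Its angle and voltage equations decouple. First let the dampings and gains at $g$ and $1$ be zero, and let bus $2$ have positive $\hat k$ and $D$. With $R(\lambda)=\hat k/(\lambda^2+D\lambda+\hat k)$, the eigenvalue near $\lambda_0=\mathrm i\sqrt2$ solves
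\[
\lambda^2(\lambda^2+2)=\epsilon\bigl(R(\lambda)-1-\lambda^2\bigr)+O(\epsilon^2).
\]
Its real part is $-\epsilon\operatorname{Im}R(\lambda_0)/(4\sqrt2)+O(\epsilon^2)$, which is positive for small $\epsilon$. By continuity, the instability persists when the dampings and the angle and frequency weights at $g$ and $1$ are small and positive.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
For frequency regulation in lossless swing networks, the worst-case loss of the isolated LQR design is determined by local prices. It equals $\rl$ in the linearized model, and $\rn$ in the nonlinear model on the domain of attraction. No law with a fixed communication range and a fixed gain bound improves either value. With voltage dynamics, a positive semidefinite Hessian and a fixed angle reference, the linearized closed loop is stable and its loss is bounded independently of the network.

The exact factor in the presence of angle and voltage weights is not determined here. Other open cases are networks with resistive lines, and multilevel networks whose depth or inertias are prescribed, for which the worst case may be smaller.

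\end{document}
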